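# A SHORT PROOF OF TUY'S TOPOLOGICAL MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy's theorem gives a saddle-value for $F:C\times D\to\mathbb R$ under three assumptions: $D$ is compact; finite intersections of upper level sets in $y$, at levels just below the inf-sup, are closed and connected; and any two points of $C$ are joined by a path along which $F$ is quasiconvex and semicontinuous, the semicontinuity being always lower or always upper. We prove it by one short argument covering both cases. A smallest counterexample yields a point of a path at which both kinds of semicontinuity fail. Tuy's noncompact version, which assumes lower semicontinuity along paths and compactness of one finite intersection of level sets, follows as well.

## 1. Introduction

Let $C$ be a nonempty set and $D$ a nonempty topological space. For $F:C\times D\to\mathbb R$ put

$$\eta:=\sup_{y\in D}\inf_{x\in C}F(x,y),\qquad \gamma:=\inf_{x\in C}\sup_{y\in D}F(x,y).\tag{1}$$

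Always $\eta\le\gamma$, and $F$ has a *saddle-value* when equality holds.

Sion [11] extended von Neumann's minimax theorem to semicontinuous quasiconvex-quasiconcave functions on convex sets, one of which is compact. Wu [15] recognized that connectedness can take the place of convexity, and Tuy [13] obtained a theorem containing both results. Its strengthened form, Theorem 1 of [14], is our subject. Related topological theorems are due to Stachó [12], Komornik [7], Geraghty and Lin [1], Kindler and Trost [4], König [8], Ricceri [9] and Simons [10].

Short elementary proofs in the convex setting were given by Joó [2], Komiya [6] and Kindler [3], and Komiya's is still followed in current work [5]. These proofs use lower semicontinuity in the minimizing variable. Tuy's theorem also allows upper semicontinuity in that variable, without assuming joint semicontinuity. This is the laborious case in [14]. There one first treats two points of $C$, locates a cut point on a path, builds an interval and two neighbourhoods for each point of a level set, and extracts a finite subcover. An induction on restricted functions then handles larger finite sets.

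Our aim is to remove these constructions. The observation that replaces the covering argument is that the relevant level sets along the path are *nested*. In a compact space they therefore have a common point, and this one point violates upper semicontinuity. Another point violates lower semicontinuity at the same place. Working with a smallest counterexample makes a separate two-point lemma unnecessary.

The partition of the parameter interval by connectedness comes from Wu and Tuy. The use of a strict inequality against lower semicontinuity is theirs too, and appears in the elementary proofs just cited. Keeping all but two constraints fixed is a familiar device in the literature on connectedness (see [8], [10]). What we add is the nested-set step and the resulting single argument for both cases.

Section 2 proves the finite intersection property. Section 3 deduces Theorems 1 and 2 of [14] in full. Section 4 treats convex sets, and shows by examples that two further assertions of [14] do not hold as stated.

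## 2. The basic lemma

For a finite set $M\subset C$ and a level $\alpha$ write

$$D_\alpha^M=\{y\in D\mid F(x,y)\ge\alpha\ \text{ for all }x\in M\},$$

so that $D_\alpha^\emptyset=D$. Following [14], we call $F$ *$\alpha$-connected* if:

1) $D_\alpha^M$ is closed and connected (possibly empty) for every nonempty finite $M\subset C$;

2) each pair $a,b\in C$ has a path $u_{ab}:[0,1]\to C$ from $a$ to $b$ such that, with $x_t=u_{ab}(t)$,

$$F(x_t,y)\le\max\{F(x_r,y),F(x_{r'},y)\}\qquad(0\le r\le t\le r'\le1,\ y\in D).\tag{2}$$

In [14] the paths are required to be continuous. We do not use this, so $C$ needs no topology. Tuy assumes one of the following conditions on all the paths, where l.s.c. and u.s.c. mean lower and upper semicontinuous.

**(A)** The functions $t\mapsto F(x_t,y)$, $y\in D$, are l.s.c.

**(B)** $D$ is compact and the functions $t\mapsto F(x_t,y)$, $y\in D$, are u.s.c.

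Each of them implies the only condition we shall need.

**(AB)** For each path and each $s\in[0,1]$, either all the functions $t\mapsto F(x_t,y)$ are l.s.c. at $s$, or $D$ is compact and all of them are u.s.c. at $s$.

**Lemma 1.** *Let $\alpha_0<\gamma$. Suppose that $F$ is $\alpha$-connected for every $\alpha\in(\alpha_0,\gamma)$ and satisfies* (AB). *Then $D_\alpha^M\ne\emptyset$ for every $\alpha\in(\alpha_0,\gamma)$ and every nonempty finite $M\subset C$.*

*Proof.* Otherwise, among all pairs $(\alpha,M)$ with $D_\alpha^M=\emptyset$, take one with $|M|$ least. Since $\alpha<\gamma$, we have $|M|\ge2$. Choose distinct $a,b\in M$, put $N=M\setminus\{a,b\}$ and $x_t=u_{ab}(t)$, and let

$$S_t=D_\alpha^{N\cup\{x_t\}}=\{y\in D_\alpha^N\mid F(x_t,y)\ge\alpha\}.$$

The set $N\cup\{x_t\}$ is smaller than $M$, so the conclusion holds for it at every level in $(\alpha,\gamma)$. Hence $S_t$ contains a point $y_t$ with $F(x_t,y_t)>\alpha$.

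The closed sets $S_0,S_1$ are disjoint, and by (2) they cover the connected set $S_t$. Therefore

$$I=\{t\mid S_t\subset S_0\},\qquad J=\{t\mid S_t\subset S_1\}$$

partition $[0,1]$, with $0\in I$ and $1\in J$. As $[0,1]$ is connected, one of them meets the closure of the other. Reversing the path if necessary, take $s\in I\cap\overline J$.

For $t\in J$ the sets $S_s$ and $S_t$ are disjoint, so

$$F(x_t,y_s)<\alpha<F(x_s,y_s)\qquad(t\in J).$$

Thus lower semicontinuity fails at $s$, and by (AB) the space $D$ is compact.

For $t\le t'$ in $J$, (2) gives $S_t\subset S_0\cup S_{t'}$, hence $S_t\subset S_{t'}$. The nonempty closed sets $S_t$, $t\in J$, are thus nested and have a common point $z$. Since $z\notin S_s$,

$$F(x_s,z)<\alpha\le F(x_t,z)\qquad(t\in J).$$

So upper semicontinuity fails at $s$ too, contrary to (AB). $\square$

**Remark 1.** The proof uses connectedness at the single level $\alpha$. The induction in [14] replaces $D$ by one of its level sets and applies the lemma again. Read literally, that step needs connectedness of intersections of level sets taken at different levels, which is not among the hypotheses. Minimizing over $\alpha$ and $M$ together avoids the issue.

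**Remark 2.** In (AB) the kind of semicontinuity may depend on the path and on $s$, but it cannot be allowed to depend on $y$. Take $C=D=[0,1]$, with segments as paths. Let $F(x,0)=1$ for $x\le\frac12$, let $F(x,1)=1$ for $x>\frac12$, and let $F=0$ elsewhere. Then $F$ is $\alpha$-connected for $0<\alpha<1$, and each $F(\cdot,y)$ is l.s.c. or u.s.c. Yet $\eta=0$ and $\gamma=1$.

## 3. Minimax theorems

**Theorem 1.** *Under the assumptions of Lemma 1, suppose that $D_\beta^L$ is compact for some real $\beta<\gamma$ and some finite, possibly empty, set $L\subset C$. Then there is $y^*\in D$ with*

$$\inf_{x\in C}F(x,y^*)=\eta=\gamma.$$

*Proof.* The sets $D_\alpha^{L\cup\{x\}}$, with $x\in C$ and $\max\{\alpha_0,\beta\}<\alpha<\gamma$, are closed subsets of $D_\beta^L$. Any finitely many of them meet, by Lemma 1 applied at the largest of their levels. So all of them contain a common point $y^*$, and $\gamma\le\inf_xF(x,y^*)\le\eta\le\gamma$. $\square$

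**Theorem 2** (Tuy [14, Theorems 1 and 2]). *The function $F$ has a saddle-value in each of the following cases.*

(i) *$D$ is compact, $F$ is $\alpha$-connected for every $\alpha$ in some nonempty interval $(\alpha_0,\gamma)$, and* (A) *or* (B) *holds.*

(ii) *$F$ is $\alpha$-connected for every $\alpha\in\mathbb R$,* (A) *holds, and $D_\eta^L$ is compact for some nonempty finite $L\subset C$.*

*Proof.* For (i), apply Theorem 1 with $L=\emptyset$. For (ii), suppose $\eta<\gamma$ and take $\beta\in(\eta,\gamma)$. Then $D_\beta^L$ is a closed subset of $D_\eta^L$, hence compact. Theorem 1 gives $\eta=\gamma$, a contradiction. $\square$

Theorem 2 of [14] assumes upper semicontinuity along paths in addition to the hypotheses in (ii). That assumption is not needed.

## 4. Special cases

**Corollary 1.** *Let $C,D$ be nonempty convex sets in topological vector spaces. Let $F$ be quasiconvex in $x$, and quasiconcave and u.s.c. in $y$. Then $F$ has a saddle-value in each of the following cases.*

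(i) *$D$ is compact, and $F$ is l.s.c. in $x$ on every segment or u.s.c. in $x$ on every segment.*

(ii) *$D$ is closed in a reflexive Banach space, $F$ is l.s.c. in $x$ on every segment, and for some nonempty finite $L\subset C$ we have $\min_{x\in L}F(x,y)\to-\infty$ as $y\in D$, $\|y\|\to\infty$.*

*Proof.* We may assume $\gamma>-\infty$. The sets $D_\alpha^M$ are closed and convex, so $F$ is $\alpha$-connected for every $\alpha$, with segments as paths. Case (i) follows from Theorem 2(i). In case (ii), give $D$ the weak topology. The sets $D_\alpha^M$ remain closed and connected. For any real $\beta<\gamma$ the set $D_\beta^L$ is also bounded, hence weakly compact, and Theorem 1 applies. $\square$

Case (i) contains Sion's theorem. The corollary gives Theorem 3 of [14], except for the variant of (ii) with "u.s.c." in place of "l.s.c.". That variant is false.

**Example 1.** Let $C=[-1,1]$, $D=[0,\infty)$ and

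$$F(x,y)=\begin{cases}1-y,&x<0,\\ \max\{1-y,0\},&x=0,\\ \min\{xy,1\},&x>0.\end{cases}$$

Each $F(x,\cdot)$ is continuous and monotone, with supremum $1$. Each $F(\cdot,y)$ is u.s.c. and has intervals as sublevel sets. Also $F(-1,y)\to-\infty$ as $y\to\infty$. But letting $x\downarrow0$ shows that $\inf_xF(x,y)\le0$, with equality at $y=0$. So $\eta=0<1=\gamma$.

Theorem 4 of [14] asserts that the last condition in (ii) may be replaced by either of two others: that $y\mapsto\inf_xF(x,y)$ has a nonempty bounded set of maximizers, or that it tends to $-\infty$ as $\|y\|\to\infty$. The proof given there uses weak compactness of the unit sphere, and in infinite dimensions the assertion fails.

**Example 2.** Let $C=D=\ell^2$, with unit vectors $e_n$, and

$$F(x,y)=\Big|1-\sum_{n\ge1}\frac{x_n}{n}\Big|+\sum_{n\ge1}\frac{x_ny_n}{n}.$$

This function is continuous, convex in $x$ and affine in $y$. We have $\sup_yF(x,y)=+\infty$ for $x\ne0$, and $F(0,y)=1$, so $\gamma=1$. If $y\ne0$, then $y_i\ne y_j$ for some $i,j$, and

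$$F\big(k(ie_i-je_j),y\big)=1+k(y_i-y_j)\qquad(k\in\mathbb R).$$

Hence $\inf_xF(x,y)=-\infty$ for $y\neq0$, while $\inf_xF(x,0)=0$. Both conditions hold, yet $\eta=0<\gamma$.
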